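# Efficient Query Budgets for Noisy Integral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the integral of a polynomial over $[-r,r]^d$ from $T$ queries to a Gaussian zero-order oracle. For polynomials of degree at most three in each variable, Adams, Barik and Honorio computed the error of Gaussian Quadrature when $T$ is a multiple of $2^d$. That error equals the minimax error for a constant integrand, and we ask for which $T$ any method can attain it. We show that this is possible exactly when $T\ge 2^{d+1}$ or $2^{d+1}-T$ is a power of two. We also find the minimax error exactly for $T\le\frac74 2^d$, and within a factor of $1.0006$ for every $T$. For any fixed degree $t\ge2$ in each variable, we show that the threshold for attaining the constant-integrand error has order $\lambda^{-d}$, where $\lambda$ is the smallest weight of the one-dimensional Gauss rule. Thus Bernstein's lower bound for equal-weight quadrature extends to the cube, where it is sharp up to a factor independent of the dimension.

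## 1 Introduction

When an integrand can only be observed with noise, even a constant function cannot be integrated exactly. The error for constants is therefore a natural benchmark. Adams, Barik and Honorio [1] analyzed the method that queries each of the $2^d$ points of the Gauss grid $m$ times. Their formula for a Gaussian oracle shows that this method meets the benchmark on all polynomials of degree at most three in each variable.

Their method requires the budget to be $T=m2^d$. It is natural to ask whether this divisibility belongs to the method or to the problem. With any other budget, a method may move its points off the grid, randomize, or adapt to earlier answers. We ask which budgets allow some method to meet the benchmark, and how much is lost at the others.

To our knowledge, this question has not been considered. Work on noisy integration gives general optimality principles and convergence rates [3, 11], and rates do not distinguish neighboring budgets. The question turns out to concern the possible sizes of equal-weight, or Chebyshev-type, rules. Such rules exist in all sufficiently large sizes [12]. On an interval, Bernstein [2] proved that a rule of degree $2s-1$ needs at least $1/\lambda$ nodes, where $\lambda$ is the smallest normalized weight of the $s$-point Gauss rule; see [10, Theorem 1.6]. Later work mainly treats growing degree on a fixed domain [6, 7, 10]. For degree $2s-1$ in each of $d$ variables, the bounds we know of are the dimension count $s^d$ from below [13] and products of one-dimensional rules from above.

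We obtain three results. First, we list all budgets that meet the benchmark for cubics, in every dimension. Second, we determine the loss at the remaining budgets, exactly on the first three quarters of $[2^d,2^{d+1}]$ and within $0.06\%$ on the last quarter. Third, for every fixed degree we find the order of the threshold for meeting the benchmark. For degree five it is $3.6^d$, whereas the dimension count gives $3^d$ and product rules need $4^d$ queries.

## 2 Preliminaries

This section fixes the model and the notation. Let $r,\sigma>0$ and $R=[-r,r]^d$. Let $\mathcal F_t$ be the space of real polynomials of degree at most $t$ in each variable. The space $\mathcal F_3$ is the case $K=0$ of the class $|\partial_i^4f|\le K$ in [1], so our lower bounds for $\mathcal F_3$ hold for every $K$.

A query at $x\in R$ returns $f(x)$ plus an independent $\mathcal N(0,\sigma^2)$ error. Let $\mathbb M_T$ be the set of measurable methods, possibly randomized and adaptive, that make $T$ queries. A method $\mathcal M$ returns an estimate $I_{\mathcal M}$ of $I=\int_Rf$.

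### 2.1 Minimax Error and Efficient Budgets

We define

$$\epsilon^*(\mathcal F_t,T)=\inf_{\mathcal M\in\mathbb M_T}\ \sup_{f\in\mathcal F_t}\mathbf E\,|I-I_{\mathcal M}|,\qquad \epsilon_0(T)=\frac{2^dr^d\sigma}{\sqrt T}\sqrt{\frac2\pi}.$$

By Lemma 3 below, $\epsilon_0(T)$ is the minimax error for constants, so $\epsilon^*\ge\epsilon_0$. It is also the error of Gaussian Quadrature on $\mathcal F_3$ when $2^d$ divides $T$ [1, Theorem 3]. We call $T$ **efficient** for $\mathcal F_t$ if $\epsilon^*(\mathcal F_t,T)=\epsilon_0(T)$.

We do not use the lower bound with an additional factor $\sqrt d$ stated in [1, Theorem 1]. Its hard instances are affine, and averaging $T$ queries at the origin integrates them with error at most $2^dr^d\sigma/\sqrt T$. Its constant therefore cannot be independent of $d$.

### 2.2 Exact Rules and Gaussian Quadrature

After rescaling, we work on $[-1,1]^d$ and write $\mu(f)$ for the mean of $f$. A **rule** of size $T$ consists of nodes $x_1,\dots,x_T\in[-1,1]^d$, which may repeat, and real weights $w_1,\dots,w_T$. It is **exact** on $\mathcal F_t$ if $\sum_nw_nf(x_n)=\mu(f)$ for all $f\in\mathcal F_t$. Let

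$$v_t(T)=\inf\Big\{\sum_nw_n^2:\ \text{the rule has size }T\text{ and is exact on }\mathcal F_t\Big\},$$

with $\inf\emptyset=\infty$.

We use the following classical facts [14]. Let $P_s$ be the Legendre polynomial with $P_s(1)=1$, let $\xi_1<\dots<\xi_s$ be its zeros, and set

$$k(x)=\sum_{j=0}^{s-1}(2j+1)P_j(x)^2.$$

The $s$-point Gauss rule has nodes $\xi_j$ and weights $\lambda_j=1/k(\xi_j)$, and is exact up to degree $2s-1$. We write $g=\xi_s$ and $\lambda=\lambda_s$. The weight $\lambda$ is the smallest one, as we verify in Appendix C.1. The product rule on the grid $G_d=\{\xi_1,\dots,\xi_s\}^d$ is exact on $\mathcal F_{2s-1}$. For $s=2$, the grid is $\{\pm1/\sqrt3\}^d$ and all weights are $2^{-d}$.

## 3 Main Results

Our main result lists the efficient budgets for cubics. Below $2^{d+1}$ there are only $d+1$ of them, namely

$$T_j=2^{d+1}-2^{d-j},\qquad j=0,\dots,d.$$

**Theorem 1.** *For every $d\ge1$, a budget $T$ is efficient for $\mathcal F_3$ if and only if $T\in\{T_0,\dots,T_d\}$ or $T\ge2^{d+1}$. These are also exactly the sizes of the equal-weight rules that are exact on $\mathcal F_3$.*

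For $d=10$, a dimension used in the experiments of [1], the efficient budgets are

$$1024,\ 1536,\ 1792,\ 1920,\ 1984,\ 2016,\ 2032,\ 2040,\ 2044,$$

and every integer from $2046$ on. The pattern resembles the Kasami–Tokura theorem on the low weights of Reed–Muller codes [5], which our proof does not use.

Next, we measure the loss between consecutive efficient budgets. It never exceeds a factor of $\sqrt{25/24}$.

**Theorem 2.** *If $T<2^d$, then $\epsilon^*(\mathcal F_3,T)=\infty$. If $0\le j<d$ and $T_j\le T\le T_{j+1}$, then*

$$1\le\frac{\epsilon^*(\mathcal F_3,T)}{\epsilon_0(T)}\le\sqrt{1+\frac{(T-T_j)(T_{j+1}-T)}{T_jT_{j+1}}}.\tag{1}$$

*For $j\le1$, the upper bound is an equality. For $j\ge2$, it is smaller than $1.0006$.*

Finally, we consider higher degrees. Here the Gauss weights are unequal, and the smallest one determines the threshold.

**Theorem 3.** *Let $t\ge2$ and $s=\lfloor t/2\rfloor+1$. There is a constant $C_s$, depending only on $s$, such that for every $d\ge1$:*

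1. *no budget $T<\lambda^{-d}$ is efficient for $\mathcal F_t$;*
2. *every budget $T\ge C_s\lambda^{-d}$ is efficient for $\mathcal F_t$.*

For $t=4,5$ we have $\lambda^{-1}=18/5$. By the case $d=1$, a product of equal-weight rules has at least $4^d$ nodes, so products are exponentially larger than necessary.

The first part of Theorem 3 rests on two lemmas. One says that $k$ lies above the power function tangent to it at the largest Gauss node.

**Lemma 1.** *Let $s\ge2$ and $\theta=2g^2/(1-g^2)$. Then $k(x)\ge\lambda^{-1}|x/g|^\theta$ for all $x\in[-1,1]$.*

Since powers are multiplicative, this inequality lets us carry Bernstein's argument to the cube. The conclusion is that the product Gauss rule maximizes the smallest weight.

**Lemma 2.** *Let $s\ge2$. Every rule with positive weights that is exact on $\mathcal F_{2s-2}$ has a weight of at most $\lambda^d$.*

Theorems 2 and 3 are proved in Appendices B and C.

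## 4 Proof of Theorem 1: Efficient Budgets for Cubics

We first reduce the statistical problem to one about exact rules. We then subtract the Gauss rule from an exact rule and split the difference into minimal pieces. Each piece must contain nearly twice as many nodes as grid points, which gives the restriction on $T$. A recursive construction supplies all the listed budgets. Throughout this section, $s=2$. The lemmas are proved in Appendix A.

### 4.1 Reducing to Exact Rules

The following lemma is a version of the standard Gaussian-prior argument for linear problems; compare [11].

**Lemma 3.** *For all $t\ge0$ and $T\ge1$,*

$$\epsilon^*(\mathcal F_t,T)=\epsilon_0(T)\sqrt{T\,v_t(T)}\ \ge\ \epsilon_0(T).$$

*The budget $T$ is efficient if and only if some rule of size $T$ with all weights $1/T$ is exact on $\mathcal F_t$.*

### 4.2 Splitting a Rule into Blocks

Take a rule that is exact on $\mathcal F_3$ and discard its nodes of weight zero. Let $Z$ be the disjoint union of $G_d$ and the list of remaining nodes. Elements of $Z$ remain distinct even when they have the same location. Give each grid point the coefficient $c_z=-2^{-d}$, and give each node its weight as coefficient.

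Call $Y\subseteq Z$ **balanced** if

$$\sum_{z\in Y}c_zf(z)=0\qquad\text{for all }f\in\mathcal F_3.$$

The set $Z$ is balanced, and removing a balanced subset from a balanced set leaves a balanced set. Hence $Z$ can be partitioned into minimal nonempty balanced sets. We fix such a partition and call its members **blocks**. If a block contains $D$ grid points, taking $f=1$ shows that its nodes have total weight

$$\sum w_n=D\,2^{-d}.\tag{2}$$

### 4.3 Lower Bounding the Size of a Block

**Lemma 4.** *Let a block $Y$ contain $D$ grid points and $N$ nodes, and let $V\subseteq\mathbb R^Y$ be the restriction of $\mathcal F_1$ to $Y$. Then*

$$D+N\ge3\dim V-1\qquad\text{and}\qquad\dim V\ge D.$$

*In particular, $N\ge2D-1$.*

We deduce this from the linear form of Kneser's theorem proved by Mirandola and Zémor [9]. Splitting the difference of two decompositions into pieces is an idea used by Lovitz and Petrov [8] for tensors, and their splitting theorem gives the same inequality. Related dimension estimates have been applied to nearly minimal spherical designs [4].

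### 4.4 Constructing Equal-Weight Rules

Let $\mathcal E_d$ be the set of sizes of equal-weight rules that are exact on $\mathcal F_3$ in dimension $d$. In dimension zero the cube is a point, so $\mathcal E_0$ contains every positive integer.

**Lemma 5.** *If $T'\in\mathcal E_{d-1}\cup\{0\}$ and $T'\le2^{d+1}$, then $2^d+T'\in\mathcal E_d$.*

In the first coordinate, the construction moves from the Gauss rule at $T'=0$ to Simpson's Rule at $T'=2^{d+1}$.

### 4.5 Concluding the Proof of Theorem 1

By Lemma 3, it suffices to determine $\mathcal E_d$.

Suppose that $T\in\mathcal E_d$ and $T<2^{d+1}$. Take an equal-weight exact rule of size $T$ and a block with $D\ge1$. Equation (2) gives

$$N=DT/2^d<2D.$$

Lemma 4 then forces $N=2D-1$, and therefore

$$T=2^{d+1}-\frac{2^d}{D}.$$

Since $T$ is an integer, $D$ divides $2^d$. Thus $D=2^j$ and $T=T_j$ for some $0\le j\le d$.

For the converse, we use induction on $d$, starting from $d=0$. Let $T$ be a listed budget with $T<3\cdot2^d$, and put $T'=T-2^d$. There are three cases:

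- If $T=T_0$, then $T'=0$.
- If $T=T_j$ with $j\ge1$, then $T'=2^d-2^{(d-1)-(j-1)}$.
- Otherwise, $2^d\le T'<2^{d+1}$.

In the last two cases, $T'$ is listed in dimension $d-1$. Hence Lemma 5 gives $T\in\mathcal E_d$ in every case.

Finally, adjoining a copy of $G_d$ to the nodes of an equal-weight exact rule gives the nodes of another such rule. This extends the conclusion from $[2^{d+1},3\cdot2^d)$ to all $T\ge2^{d+1}$. ∎

## 5 Concluding Remarks

Two questions remain. First, we expect the upper bound in (1) to be an equality for every $j$, but we have proved this only for $j\le1$. The first unsettled case is $d=4$, $T=29$. Second, for $t\ge4$, Theorem 3 leaves a window of bounded ratio. It would be interesting to know whether the efficient budgets inside that window also have an arithmetic description.

## A Proof of Lemmas Used in Theorem 1

### A.1 Proof of Lemma 3

Applying an exact rule to the oracle's answers estimates $\mu(f)$ with a centered Gaussian error of variance $\sigma^2\sum_nw_n^2$. Since $I=2^dr^d\mu(f)$, this gives $\epsilon^*\le\epsilon_0\sqrt{Tv_t(T)}$.

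For the reverse inequality, choose a basis of $\mathcal F_t$ and write $f(x)=\langle\beta,\varphi(x)\rangle$ and $\mu(f)=\langle\beta,b\rangle$. Give $\beta$ the prior $\mathcal N(0,\tau^2\mathrm{Id})$, and condition on the internal randomness of the method. Each query point is then a function of the earlier answers, so the likelihood is the usual product of Gaussian densities.

Let $\Phi$ be the matrix with columns $\varphi(x_1),\dots,\varphi(x_T)$. The posterior of $\mu(f)$ is Gaussian with variance

$$b^\top(\tau^{-2}\mathrm{Id}+\sigma^{-2}\Phi\Phi^\top)^{-1}b=\min_{w\in\mathbb R^T}\big\{\sigma^2\|w\|^2+\tau^2\|b-\Phi w\|^2\big\}.$$

Let $m_\tau$ be the minimum of this quantity over all nodes in the cube. The mean absolute deviation of a Gaussian variable from any number is at least $\sqrt{2/\pi}$ times its standard deviation. Therefore

$$\epsilon^*\ge2^dr^d\sqrt{2m_\tau/\pi}\qquad\text{for every }\tau.$$

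As $\tau\to\infty$, $m_\tau$ increases to a limit $m_\infty$. If $m_\infty=\infty$, then $\epsilon^*=\infty$, and $v_t(T)=\infty$ by the upper bound.

Otherwise, the minimizing nodes and weights stay in a compact set, and $\|b-\Phi w\|^2\le m_\infty/\tau^2$. A subsequence converges to an exact rule with $\sigma^2\|w\|^2\le m_\infty$. Combined with the upper bound, this proves the formula and shows that this rule attains $v_t(T)$.

The weights of an exact rule sum to one. Hence $\sum_nw_n^2\ge1/T$, with equality precisely when all weights are $1/T$. Since a finite $v_t(T)$ is attained, the last claim follows. ∎

### A.2 Proof of Lemma 4

For subspaces $U,W\subseteq\mathbb R^Y$, let $UW$ be the span of their pointwise products, and let $\operatorname{St}(W)=\{h\in\mathbb R^Y:hW\subseteq W\}$. Theorem 3.3 of [9] (arXiv numbering) holds over any field and states that, for nonzero $U$ and $W$,

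$$\dim UW\ge\dim U+\dim W-\dim\operatorname{St}(UW).\tag{3}$$

The space $V^3$ is the restriction of $\mathcal F_3$ to $Y$. Suppose that the algebra $\operatorname{St}(V^3)$ contains a nonconstant function $h$. Some polynomial in $h$ is the indicator of a nonempty proper subset $S\subset Y$, so $1_SV^3\subseteq V^3$. As $Y$ is balanced, this makes $S$ balanced, contrary to minimality.

Thus $\operatorname{St}(V^3)$ consists of the constants. So does $\operatorname{St}(V^2)$, which is contained in it. Two applications of (3) now give

$$\dim V^3\ge\dim V^2+\dim V-1\ge3\dim V-2.$$

The nonzero vector $(c_z)_{z\in Y}$ is orthogonal to $V^3$, so $\dim V^3\le D+N-1$. This proves the first inequality. The second holds because $\mathcal F_1$ interpolates arbitrary values on $G_d$. ∎

### A.3 Proof of Lemma 5

Put $T=2^d+T'$ and $a=\sqrt{T/(3\cdot2^d)}\le1$. Take the $2^d$ nodes $(\pm a,z)$ with $z\in G_{d-1}$. If $T'>0$, add the nodes $(0,y)$, where $y$ runs through an equal-weight exact rule of size $T'$ in dimension $d-1$.

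Let $f=x_1^e\,h(x_2,\dots,x_d)$, where $0\le e\le3$ and $h$ has degree at most three in each variable. With the convention $0^0=1$, the average of $f$ over the nodes is

$$\frac{2^{d-1}\big(a^e+(-a)^e\big)+T'\,0^e}{T}\ \mu(h).$$

The fraction equals $1,0,\frac13,0$ for $e=0,1,2,3$, so the average is $\mu(f)$. Such functions span $\mathcal F_3$. ∎

## B Proof of Theorem 2: Minimax Error Between Efficient Budgets

If $T<2^d$, some nonzero $p\in\mathcal F_1$ vanishes at any given $T$ nodes. No rule on those nodes is exact for $p^2$, so $v_3(T)=\infty$ and Lemma 3 gives the first claim.

Now fix $j$, and let

$$L(\tau)=\frac{T_j+T_{j+1}-\tau}{T_jT_{j+1}}$$

be the affine function that agrees with $1/\tau$ at $T_j$ and $T_{j+1}$. The right side of (1) is $\sqrt{TL(T)}$. By Lemma 3, we need to compare $v_3(T)$ with $L(T)$.

### B.1 Upper Bounding the Variance

Write $T=T_j+n$, where $0\le n\le2^{d-j-1}$. Use the Gauss rule in the last $d-j-1$ coordinates. Over $n$ of its nodes, use an equal-weight exact rule of size $2^{j+2}-1$ in the first $j+1$ coordinates. Over the other nodes, use one of size $2^{j+2}-2$. Both exist by Theorem 1.

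The combined rule is exact and has size $T$. Its sum of squared weights is affine in $n$, and it equals $1/T_j$ and $1/T_{j+1}$ at the two ends of the range. Hence $v_3(T)\le L(T)$, which proves (1). Moreover,

$$\frac{(T-T_j)(T_{j+1}-T)}{T_jT_{j+1}}\le\frac1{4(2^{j+2}-2)(2^{j+2}-1)}.$$

For $j\ge2$ this is at most $1/840$, and $\sqrt{841/840}<1.0006$.

### B.2 Excluding One Type of Block

**Lemma 6.** *No block has $D=3$ and $N=5$.*

*Proof.* Suppose that $Y$ is such a block, with grid points $a,b,o$. Lemma 4 gives $\dim V=3$, so an element of $V$ is determined by its values at these three points.

For $z\in G_d$, let $\ell_z\in\mathcal F_1$ be the Lagrange polynomial that is one at $z$ and zero on the rest of the grid. On $Y$, the functions $\ell_a,\ell_b,\ell_o$ form a basis of $V$ and sum to one, and every other $\ell_z$ vanishes.

Two of the three points, say $a$ and $b$, differ in at least two coordinates. Exchange one of these coordinates between $a$ and $b$. This gives two distinct grid points $a',b'\notin\{a,b\}$. Since the Lagrange polynomials are products over the coordinates, $\ell_a\ell_b=\ell_{a'}\ell_{b'}$. At least one of $a',b'$ differs from $o$, so $\ell_a\ell_b=0$ on $Y$.

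The supports of $\ell_a$ and $\ell_b$ in $Y$ are thus disjoint, and both omit $o$. As $|Y|=8$, one of them has at most three elements, say that of $\ell_a$. Then $\ell_a$ takes at most four values on $Y$. The indicator of

$$S=\{z\in Y:\ell_a(z)=1\}$$

is therefore a polynomial of degree at most three in $\ell_a$. It lies in $V^3$, so $\sum_{z\in S}c_z=0$.

On $S$ we have $\ell_b=\ell_o=0$, so every element of $V$, and hence of $V^3$, is constant on $S$. Thus $S$ is balanced. It contains $a$ but not $o$, which contradicts the minimality of $Y$. ∎

### B.3 Lower Bounding the Variance

Let $j\le1$, and take any exact rule of size $T$. For each block with $D\ge1$, put $\alpha=D2^{-d}$ and $\tau=N/\alpha$. By (2) and the Cauchy–Schwarz inequality, the squared weights in the block sum to at least $\alpha^2/N=\alpha/\tau$.

By Lemmas 4 and 6, the ratio $N/D$ is $1$, $3/2$, or at least $7/4$. Hence $\tau\notin(T_j,T_{j+1})$, and

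$$\frac1\tau-L(\tau)=\frac{(\tau-T_j)(\tau-T_{j+1})}{\tau\,T_jT_{j+1}}\ge0.$$

Over these blocks, $\sum\alpha=1$ and $\sum\alpha\tau=\sum N\le T$. Since $L$ is affine and decreasing,

$$\sum_nw_n^2\ \ge\ \sum\alpha L(\tau)\ =\ L\Big(\sum\alpha\tau\Big)\ \ge\ L(T).$$

Thus $v_3(T)=L(T)$, which completes the proof of Theorem 2. ∎

## C Proof of Theorem 3: Efficient Budgets for Higher Degrees

We prove Lemmas 1 and 2, which give the first part of the theorem. For the second part, we turn the product Gauss rule into an equal-weight rule by making corrections along grid lines.

### C.1 Proof of Lemma 1

**Identities.** Put $A=P_s'$ and $B=P_{s-1}'$. We use the classical relations $sP_s=xA-B$ and $sP_{s-1}=A-xB$, and the Christoffel–Darboux formula $k=s(AP_{s-1}-BP_s)$ [14]. They give

$$k=A^2-2xAB+B^2,\qquad k'=2AB.\tag{4}$$

For the second identity, differentiating the Christoffel–Darboux formula gives $k'=A'(A-xB)+B'(B-xA)$. Differentiating the first identity then gives $k'=2k'-2AB$.

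It follows that $(k+sP_s^2)'=2xA^2$. So $k(\xi_j)$ increases with $|\xi_j|$, and $\lambda$ is the smallest Gauss weight.

Legendre's differential equation yields

$$(1-x^2)A'=(s+1)B-(s-1)xA,\qquad(1-x^2)B'=(s+1)xB-(s-1)A.$$

Therefore

$$(1-x^2)(AB)'=A^2+B^2+2xAB-s(A^2-B^2).\tag{5}$$

**Bounds on $\theta$.** Applying the Gauss rule to $x^{2s-2}$ and $x^{2s-4}$ shows that $\frac1{2s-1}\le\frac{g^2}{2s-3}$. By symmetry of the zeros, we also have

$$\frac{s(s+1)}2=\frac{P_s'(1)}{P_s(1)}=\sum_j\frac1{1-\xi_j^2}\ge\frac2{1-g^2}+s-2=\theta+s.$$

Together these give

$$2s-3\le\theta<\frac{s^2-1}2.\tag{6}$$

**An auxiliary polynomial.** Let $\kappa=1+g^{-2}=2+2/\theta$, so that $2<\kappa\le4$. Define

$$\Psi=k-\frac{xk'}\theta=A^2+B^2-\kappa xAB.$$

Since $k$ is even and $(x^{-\theta}k)'=-\theta x^{-\theta-1}\Psi$ for $x>0$, it suffices to prove that $\Psi\ge0$ on $(0,g]$ and $\Psi\le0$ on $[g,1]$.

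We have $\Psi(0)=k(0)>0$, and $\Psi(g)=0$ because $B(g)=gA(g)$. Also $k(1)=s^2$ and $k'(1)=s^2(s^2-1)/2$, so (6) gives $\Psi(1)<0$.

**The derivative at a zero.** Let $x\in(0,1)$ be a zero of $\Psi$. There $(\kappa-2)xAB=k>0$, so $AB>0$. Set

$$y=\frac{A^2-B^2}{xAB},\qquad\eta=\sqrt{\kappa^2-4}.$$

The equation $A^2+B^2=\kappa xAB$ implies

$$y^2=\kappa^2-4/x^2.\tag{7}$$

By (4), $\Psi'=(4-\kappa)AB-(\kappa-2)x(AB)'$. At the zero, (5) reads $(1-x^2)(AB)'=xAB(\kappa+2-sy)$, and (7) gives $x^{-2}-1=(\eta^2-y^2)/4$. Hence

$$\frac{(1-x^2)\Psi'(x)}{x^2AB}=q(y),\qquad q(y):=\Big(1-\frac\kappa4\Big)(\eta^2-y^2)-\eta^2+(\kappa-2)sy.$$

The function $q$ is concave. The zero $x=g$ corresponds to $y=\kappa-2$, and the two bounds in (6) give respectively

$$q(\kappa-2)=(\kappa-2)\Big(\frac{2(s-2)}\theta-2\Big)<0,\qquad q(\eta)=\eta\big((\kappa-2)s-\eta\big)>0.$$

So there is $y_*\in(\kappa-2,\eta)$ with $q<0$ on $(-\infty,y_*)$ and $q>0$ on $(y_*,\eta]$. Let $x_*\in(g,1)$ correspond to $y_*$ under (7).

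**Locating the zeros.** Every zero in $(0,x_*)$ has $|y|<y_*$, and hence $\Psi'<0$. Consecutive zeros cannot both have negative derivative, so $g$ is the only zero in this interval. Thus $\Psi>0$ on $(0,g)$ and $\Psi<0$ on $(g,x_*)$.

At a zero in $(x_*,1)$ we would have $A>0$ and $xA-B=sP_s>0$, because $x>g$. Together with $AB>0$, this gives $A>B>0$. Then $y\in(y_*,\eta)$ and $\Psi'>0$. The largest such zero would contradict $\Psi(1)<0$. Hence $\Psi<0$ on $(x_*,1]$, and by continuity $\Psi\le0$ on $[g,1]$. ∎

### C.2 Proof of Lemma 2

Here $x(i)$ denotes the $i$-th coordinate of $x$. Consider the polynomials

$$p(x)=\prod_{i=1}^d\frac{P_s(x(i))}{x(i)^2-g^2},\qquad F(x)=p(x)^2\Big(\prod_{i=1}^dx(i)^2-g^{2d}\Big).$$

The polynomial $F$ lies in $\mathcal F_{2s-2}$ and vanishes on $G_d$, so $\mu(F)=0$. On the other hand, $\mu(p^2)>0$. A rule with positive weights that is exact for both $F$ and $p^2$ must therefore have a node $z$ with $\prod_i|z(i)|\ge g^d$. By Lemma 1,

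$$\Lambda:=\prod_{i=1}^dk(z(i))\ge\lambda^{-d}\prod_{i=1}^d|z(i)/g|^\theta\ge\lambda^{-d}.$$

Now let

$$h(x)=\prod_{i=1}^d\ \sum_{j=0}^{s-1}(2j+1)P_j(z(i))P_j(x(i)).$$

Then $h^2\in\mathcal F_{2s-2}$ and $h(z)=\Lambda$, and orthogonality gives $\mu(h^2)=\Lambda$. If $w$ is the weight of the node $z$, exactness and positivity give $w\Lambda^2\le\Lambda$. Hence $w\le\lambda^d$. ∎

### C.3 Rounding Along One Line

The next lemma is a uniform version of a perturbation argument of Kuijlaars [7]; see also [10, Section 2.1].

**Lemma 7.** *There is a positive integer $m=m(s)$ with the following property. If $u_1,\dots,u_s\in[0,1)$ and $N=sm+\sum_ju_j$ is an integer, then there are $y_1,\dots,y_N\in[-1,1]$ such that*

$$\sum_{j=1}^s(m+u_j)f(\xi_j)=\sum_{n=1}^Nf(y_n)\qquad\text{whenever }\deg f\le2s-1.$$

*Proof.* For such $f$,

$$\gamma(f):=\frac1s\sum_jf(\xi_j)=\frac1s\mu(f)+\frac1s\sum_j(1-\lambda_j)f(\xi_j).$$

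Replace $\mu$ by the $2s$-point Gauss rule. This expresses $\gamma(f)$ as $\sum_ip_if(a_i)$, with at least $2s$ distinct nodes $a_i\in(-1,1)$ and positive weights $p_i$ summing to one.

The Jacobian of $\big(\sum_ip_ia_i^e\big)_{e=1}^{2s-1}$ with respect to the nodes is a rescaled Vandermonde matrix of rank $2s-1$. By the implicit function theorem, there is $\rho\in(0,\min_ip_i)$ such that the system

$$\sum_ip_i'(a_i')^e=b_e,\qquad e=1,\dots,2s-1,$$

has a solution with all $a_i'\in(-1,1)$ whenever all $|p_i'-p_i|\le\rho$ and all $|b_e-\gamma(x^e)|\le\rho$.

Take $b_e=N^{-1}\sum_j(m+u_j)\xi_j^e$. Choose multiples $p_i'$ of $1/N$ that sum to one and satisfy $|p_i'-p_i|\le1/N$. For large $m$, both closeness conditions hold uniformly in $u$. Taking $Np_i'$ copies of each $a_i'$ proves the lemma. ∎

### C.4 Connecting the Grid

A **grid line** is a set of $s$ points of $G_d$ that agree in all coordinates but one.

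**Lemma 8.** *There is a family $\mathcal L$ of grid lines such that every point of $G_d$ lies on one or two of them, and the bipartite incidence graph of $G_d$ and $\mathcal L$ is connected.*

*Proof.* We use induction on $d$, with the additional claim that at least two points lie on only one line. For $d=1$, take the single line.

For the inductive step, place a copy of the family in each of the $s$ layers of $G_{d+1}$. Choose a point of $G_d$ that lies on only one line, and add the line through its $s$ copies. This connects the layers. The $s$ copies of a second such point still lie on only one line. ∎

### C.5 Concluding the Proof of Theorem 3

Note that $2s-2\le t\le2s-1$. If $T$ is efficient, Lemma 3 provides an exact rule with all weights $1/T$, and Lemma 2 gives $1/T\le\lambda^d$. This proves the first part.

For the second part, set $C_s=2m+2$, with $m$ from Lemma 7, and let $T\ge C_s\lambda^{-d}$. Let $M_z$ be $T$ times the product Gauss weight at $z\in G_d$. Then $M_z\ge2m+2$ and $\sum_zM_z=T$.

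For each incident pair $z\in\ell\in\mathcal L$, we choose $u_{\ell,z}\in[0,1)$ so that

$$\sum_{\ell\ni z}u_{\ell,z}\equiv M_z\quad(z\in G_d),\qquad\sum_{z\in\ell}u_{\ell,z}\equiv0\quad(\ell\in\mathcal L)\pmod1.$$

To do so, take a rooted spanning tree of the incidence graph and set $u=0$ on all other edges. Working from the leaves, use the edge from each vertex to its parent to satisfy the congruence at that vertex. The congruence at the root then follows, because summing either family of congruences counts each edge once, and $\sum_zM_z=T\equiv0$.

Assign the mass $m+u_{\ell,z}$ at $z$ to the line $\ell$. The mass left at $z$ is an integer. It is nonnegative because $z$ lies on at most two lines. Keep it as that many unit masses at $z$.

The total mass assigned to each line is also an integer. By Lemma 7, it can be replaced by unit masses on the axis-parallel segment through that line. This does not change the weighted sum of any $f\in\mathcal F_{2s-1}$, since $f$ has degree at most $2s-1$ on the segment.

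We obtain $T$ unit masses in the cube, and the sum of $f$ over them is $T\mu(f)$ for every $f\in\mathcal F_{2s-1}$. By Lemma 3, $T$ is efficient for $\mathcal F_t$. ∎
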